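\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Exact Error Asymptotics for Private Low-Rank Covariance Approximation, Free Convolution, and Universality over the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
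We study the mechanism that adds noise to a $d\times d$ covariance matrix $M$ and releases the top $k$ spectral components of the result. Mangoubi and Vishnoi bounded its Frobenius error, up to quasi-polylogarithmic factors, for complex Gaussian noise and a $k$th eigenvalue gap at least of the order of the noise norm. We give a formula for the mean squared error, including its leading constant, with a remainder bound that holds for every spectrum and every rank. No lower bound on the gap is needed. The same formula applies to real and complex Wigner noise with more than four moments, and hence to the discrete Gaussian mechanism. Its relative error vanishes, for example, whenever the predicted subspace error diverges, or when $k\to\infty$ and the gap is comparable to the $k$th eigenvalue. Under the earlier gap assumption it is an explicit quadratic polynomial in the noise variance. The proof compares the perturbed matrix with a free convolution, using estimates that depend neither on $d$ nor on $\|M\|$.
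\end{abstract}

\section{Introduction}

Let $M=A^\top A$ be the covariance matrix of a data matrix $A$ with $d$ columns. Write $\sigma_1\ge\dots\ge\sigma_d\ge0$ for its eigenvalues and $v_1,\dots,v_d$ for orthonormal eigenvectors. The problem
\[
\min_{\operatorname{rank}(X)\le k}\|M-X\|_F
\]
is solved by $M_k=\sum_{i\le k}\sigma_iv_iv_i^*$. When the rows of $A$ describe individuals, one wants to approximate $M_k$ without revealing any row. Suppose that all rows have norm at most one, and call $M,M'$ neighbors if one arises from the other by replacing a row. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if
\[
\mathbb P(\mathcal A(M)\in S)\le e^\varepsilon\,\mathbb P(\mathcal A(M')\in S)+\delta
\]
for all neighbors and all events $S$.

Dwork, Talwar, Thakurta and Zhang \cite{DTTZ} analyzed the mechanism that adds symmetric Gaussian noise, of variance $T$ per entry, and keeps the top $k$ components $\hat M_k$ of the noisy matrix $\hat M$. Put $g=\sigma_k-\sigma_{k+1}$. Using Dyson Brownian motion, Mangoubi and Vishnoi \cite[Theorems 2.2 and 2.3]{MV} obtained
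\begin{equation}\label{eq:old}
\sqrt{\E\|\hat M_k-M_k\|_F^2}\le\tilde O\Big(\sqrt{Tkd}\;\frac{\sigma_k}{g}\Big)
\end{equation}
for complex Gaussian noise. In our normalization they assume $g\ge2\sqrt{Td}$ and $\sigma_1\le d^{50}$, and $\tilde O$ hides powers of $(\log d)^{\log\log d}$. Tran, Vishnoi and Vu \cite{TVV} then proved $\|\hat M_k-M_k\|=O(\|E\|\sigma_k/g)$ in spectral norm for every perturbation $E$ with $4\|E\|\le g$. This gives a high-probability version of \eqref{eq:old} for real or complex sub-Gaussian noise, without logarithms or a bound on $\sigma_1$.

Both results need a gap of the order of the noise norm, and both see only two eigenvalues of $M$. This leaves open what the error actually is on a given input, and whether it depends on the distribution of the noise.

\paragraph{Our contributions.}
We define a number $\cE$, depending only on the spectrum, $k$ and $T$, and prove that
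\[
\big|\E\|\hat M_k-M_k\|_F^2-\cE\big|\le C\,\cE^{1-c}\,\cR^{c}
\]
for all $M$ and $k$ and all Wigner noise with more than four moments (Theorem \ref{thm:main}). The remainder scale $\cR$ is at most $Td+\sigma_k^2$, which is roughly the cost of misplacing one eigenvector, and it is always $O(\cE)$. So $\cE$ bounds the error up to a constant on every input, and equals it up to a factor $1+o(1)$ whenever $\cR=o(\cE)$. The same holds for the top-$k$ subspace.

We then evaluate $\cE$ (Theorem \ref{thm:formula}). We find its order for every spectrum, and a closed form on a range that includes the gap assumption of \cite{MV}. The resulting privacy guarantee (Theorem \ref{thm:private}) contains \eqref{eq:old} with no gap assumption and with the sharp coefficient $\sqrt2$ in front of $\sigma_k/g$. On equally spaced spectra it improves \eqref{eq:old} by a factor of order $d/\sqrt{\log d}$.

These results describe the additive-noise mechanism and are not lower bounds for all private algorithms. When $\cR$ is comparable to $\cE$ we prove only the upper bound $O(\cE)$. In that regime the leading constant can depend on the noise distribution (Appendix \ref{app}).

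\section{Main results}

Throughout, $M$ is Hermitian and positive semidefinite, $1\le k<d$, and $g_{ij}=\sigma_i-\sigma_j$. We assume $g>0$ only so that $M_k$ is well defined. The matrix $\hat M$ has eigenvalues $\gamma_1\ge\dots\ge\gamma_d$ and orthonormal eigenvectors $u_l$, with ties broken in any measurable way. Set
\[
\hat M_k=\sum_{l\le k}\gamma_lu_lu_l^*,\qquad \hat P=\sum_{l\le k}u_lu_l^*,\qquad P=\sum_{i\le k}v_iv_i^*.
\]
Define
\[
\zeta(w)=w+T\sum_j\frac1{w-\sigma_j},\qquad s(w)=T\sum_j\frac1{|w-\sigma_j|^2}.
\]
The map $\zeta$ is a homeomorphism from $\{\Im w\ge0,\ s(w)\le1\}$ onto the closed upper half-plane (Lemma \ref{lem:biane}). Let $\omega$ be its inverse, and define probability measures
\[
\nu_i(d\gamma)=\frac1\pi\,\frac{\Im\omega(\gamma)}{|\omega(\gamma)-\sigma_i|^2}\,d\gamma .
\]
Put $\nu=\sum_i\nu_i$, choose any $x$ with $\nu(x,\infty)=k$, and let
\begin{equation}\label{eq:defE}
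\cE=\sum_{i=1}^d\int\big(\gamma\one_{\gamma>x}-\sigma_i\one_{i\le k}\big)^2d\nu_i,\qquad
\cL=\sum_{i=1}^d\int\big(\one_{\gamma>x}-\one_{i\le k}\big)^2d\nu_i .
\end{equation}
Neither depends on the choice of $x$. Our remainders are measured by
\[
s_*=\min\Big\{1,\min_{\sigma_{k+1}<t<\sigma_k}s(t)\Big\}\le\frac{4Td}{g^2},\qquad \cR=Td+\sigma_k^2s_* .
\]

\subsection{Private low-rank covariance approximation}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: Continuous or discrete Gaussian mechanism}\\
\textbf{Input:} a real covariance matrix $M$, a rank $k$, $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$.
\begin{enumerate}
\item Set $T_0=8\log(1/\delta)/\varepsilon^2$.
\item Draw a symmetric matrix $E$ with independent $N(0,T_0)$ entries on and above the diagonal. If the data domain lies in $(n^{-1}\mathbb Z)^d$ for an integer $n\ge1$, the discrete Gaussian $n^{-2}\mathcal N_{\mathbb Z}(0,n^4T_0)$ may be used instead.
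\item Set $\hat M=M+E$ and output $Y=\hat M_k$.
\end{enumerate}}}
\end{center}

\begin{theorem}[\bf Utility of private low-rank approximation]\label{thm:private}
Algorithm 1 is $(\varepsilon,\delta)$-differentially private and outputs a real matrix of rank at most $k$. Let $T\le T_0$ be the variance of an entry of $E$. There are absolute constants $c,C>0$ such that, for every input,
\[
\big|\E\|Y-M_k\|_F^2-\cE\big|\le C\cE^{1-c}\cR^c .
\]
In particular,
\begin{equation}\label{eq:worst}
\sqrt{\E\|Y-M_k\|_F^2}\le(1+Ck^{-c})\Big(\sqrt2\,\frac{\sigma_k}{g}+C\Big)\sqrt{Tkd}.
\end{equation}
\end{theorem}

\noindent
The proof is in Section \ref{sec:private}. The mechanism and its privacy analysis are standard \cite{DTTZ,CKS}. The utility statement is new and comes from the next theorem.

\subsection{Low-rank approximation under Wigner perturbations}

\begin{assumption}[\bf Wigner noise]\label{ass}
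Let $\tau\in(0,1]$ and $K\ge1$. The Hermitian matrix $W$ has independent centered entries on and above the diagonal, with $\E|W_{ab}|^{4+\tau}\le K$ and $\E W_{aa}^2\ge1/K$. Its entries above the diagonal are either all distributed as $\xi$, or all distributed as $(\xi+\ii\xi')/\sqrt2$. Here $\xi,\xi'$ are independent real variables of variance one, and $\E\xi'^3=0$.
\end{assumption}

\begin{theorem}[\bf Universal formula for the Frobenius error]\label{thm:main}
Let $\hat M=M+\sqrt T\,W$, where $W$ satisfies Assumption \ref{ass}. There are $c,C>0$, depending only on $\tau$ and $K$, such that
\[
\big|\E\|\hat M_k-M_k\|_F^2-\cE\big|\le C\cE^{1-c}\cR^c,\qquad
\big|\E\|\hat P-P\|_F^2-\cL\big|\le C\cL^{1-c}s_*^c .
\]
If $s_*<1$, the two right-hand sides can be replaced by $C(1-s_*)^{-C}\cR$ and $C(1-s_*)^{-C}s_*$.
\end{theorem}

\noindent
The proof is in Section \ref{sec:main}. When $\cR=o(\cE)$, real and complex noise of equal variance therefore have the same error to leading order. Appendix \ref{app} shows that a remainder of order $\cR$ is unavoidable in general, and that the theorem fails with fewer than four moments.

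The measures $\nu_i$ are the known free-probability prediction for eigenvector overlaps \cite{Biane,AB,Benigni}. Limiting overlaps of finitely many outliers were found in \cite{BGN,Cap}. Our contribution is a comparison that is uniform over all spectra and ranks, even if $k\ll d$, if $\|M\|$ is arbitrarily large, or if the cut falls in the bulk, at an edge or in a narrow gap.

Earlier finite-dimensional bounds that allow gaps below the noise norm include \cite{OVW}, for low-rank $M$, and \cite{Zhong}, for $k=1$ with a logarithmic loss and noise that is independent in the eigenbasis of $M$. They do not identify the leading constant. Unequal noise variances create an additional bias \cite{LWW}, which we do not treat.

\subsection{Evaluating the error}

Define
\[
\cS=\min\Big\{\sum_{i\le k}\min\Big(1,\sum_{j>k}\frac T{g_{ij}^2}\Big),\ \sum_{j>k}\min\Big(1,\sum_{i\le k}\frac T{g_{ij}^2}\Big)\Big\}.
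\]

\begin{theorem}[\bf Size and closed form of the error]\label{thm:formula}
The following hold with absolute constants.
\begin{enumerate}
\item[(a)] $c\cS\le\cL\le2\cS$ and $s_*\le8\cS$.
\item[(b)] $|\sqrt\cE-\sigma_k\sqrt\cL|\le C\sqrt{Tkd}$ and $\cE=\Theta(Tkd+\sigma_k^2\cS)$.
\item[(c)] Suppose $s(t)\le1$ for some $t\in(\sigma_{k+1},\sigma_k)$, as holds when $g\ge2\sqrt{Td}$. Put $a_i=\sum_{j>k}g_{ij}^{-1}$ and $b_j=\sum_{i\le k}g_{ij}^{-1}$. Then $\cL=2T\sum_{i\le k<j}g_{ij}^{-2}$ and
\[
\cE=Tk^2+2T\sum_{i\le k<j}\frac{\sigma_i^2}{g_{ij}^2}+T^2\sum_{i\le k<j}\frac{(3\sigma_i-\sigma_j)(a_i-b_j)}{g_{ij}^2}.
\]
\end{enumerate}
\end{theorem}

\noindent
The proof is in Section \ref{sec:formula}. Since $\cS\le k$, part (b) gives $\cR/\cE=O(1/\cS)$. It also gives $\cR/\cE=O(1/k)$ when $g=\Omega(\sigma_k)$. Part (a) and Theorem \ref{thm:main} give $\E\|\hat P-P\|_F^2\le2\cS+C\cS^{1-c}s_*^c$, which sharpens \cite[Theorem 5.1]{MV} and removes its gap assumption. Here are three examples.

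\begin{itemize}
\item If $M=\sigma P$ with $\sigma\ge3\sqrt{Td}$, the mean squared error is
\[
Tk(2d-k)+3T^2k(d-k)(d-2k)/\sigma^2+O(Td).
\]
So first-order perturbation theory misses a term of leading order even under the earlier gap assumption.
\item If $M$ has two distinct eigenvalues, with $1\ll k\ll d$ and $\sqrt{Td}\ll g\ll\sigma_k$, then \eqref{eq:worst} is asymptotically an equality.
\item If $\sigma_i=(d-i)h\sqrt T$ with $h\ge4$, and $k=d/2$, then $s_*\le\pi^2/h^2$ and the mean squared error is $(\frac12+o(1))Td^2\log d$. The bound \eqref{eq:old} needs $h=\Omega(\sqrt d)$ and gives order $Td^4$.
\end{itemize}

\section{Preliminaries}

Outside Section \ref{sec:private} we rescale so that $T=1$. Constants $c,C$ depend only on $\tau,K$ and may change between lines. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_q$ for Schatten norms. For $z$ in the upper half-plane, $y$ always denotes $\Im z$.

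\subsection{Free convolution with a semicircle}

\begin{lemma}[\bf Biane \cite{Biane}]\label{lem:biane}
The map $\zeta$ is a homeomorphism from $\{\Im w\ge0,\ s(w)\le1\}$ onto the closed upper half-plane and is conformal in the interior. The function $d^{-1}\tr(\omega(z)-M)^{-1}$ is the Cauchy transform of the free convolution of the spectral distribution of $M$ with the semicircle law of variance $d$.
\end{lemma}

\noindent
Write $w=\omega(z)$, $\eta=\Im w$, $D=(w-M)^{-1}$ and $D_i=(w-\sigma_i)^{-1}$. As a function of $z$, $D_i$ has negative imaginary part and is continuous up to the real line. At infinity it equals $(z-\sigma_i-d/z+O(z^{-2}))^{-1}$. Hence $D_i=\int(z-\gamma)^{-1}d\nu_i$, and $\nu_i$ has mass one, mean $\sigma_i$ and variance $d$.

From $z=w+\tr D$ we get $|z-w|\le\sqrt d$ and $y=\eta(1-s(w))$. Thus
\begin{equation}\label{eq:beta}
\beta(z):=1+\int\frac{d\nu}{|z-\gamma|^2}=\frac\eta y=\frac1{1-s(w)},\qquad
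\int\frac{d\nu_i}{|z-\gamma|^2}=\beta(z)|D_i|^2 .
\end{equation}
In particular, $\beta(z)$ and $s(\omega(z))$ decrease as $y$ increases. For real $\gamma$ with $\Im\omega(\gamma)>0$ we have $s(\omega(\gamma))=1$ and $|\gamma-\sigma_i|\le\sqrt d+|D_i|^{-1}$. Therefore
\begin{equation}\label{eq:spread}
\sum_i(\gamma-\sigma_i)^2\nu_i(d\gamma)\le4d\,\nu(d\gamma).
\end{equation}

By \cite{Pastur}, $\nu/d$ is the limiting spectral distribution of $M\otimes I_n$ plus a GUE matrix scaled to have limiting norm $2\sqrt d$. Weyl's inequalities pass to the limit and give
\begin{equation}\label{eq:weyl}
\#\{i:\sigma_i>t+2\sqrt d\}\le\nu(t,\infty)\le\#\{i:\sigma_i>t-2\sqrt d\},\qquad \nu(\sqrt d,\infty)\ge d/6 .
\end{equation}
The last bound uses $M\succeq0$ and the fact that the semicircle has mass more than $1/6$ above $\sqrt d$. In particular $-2\sqrt d\le x\le\sigma_k+2\sqrt d$.

\subsection{Probabilistic and analytic tools}

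The Efron--Stein inequality states that a function $f$ of independent variables $\xi_\alpha$ satisfies $\Var f\le\sum_\alpha\E|f-f_\alpha|^2$, whenever $f_\alpha$ does not depend on $\xi_\alpha$.

Lata\l a's theorem \cite{Latala}, applied to the triangular parts of $W$, gives $\E\|W\|\le C\sqrt d$. For a sum of independent random vectors, the Hoffmann-J\o rgensen inequality \cite[Chapter 6]{LT} bounds the $L^4$ norm by a constant times the $L^1$ norm plus the $L^4$ norm of the largest summand. Together they give
\begin{equation}\label{eq:norm}
\E\|W\|^4\le Cd^2 .
\end{equation}

Fix a large integer $N$, to be chosen in Section \ref{sec:smooth}. An \emph{$r$-bump} is a smooth real function $f$ supported in $[x-4r,x+4r]$ with $\|f^{(n)}\|_\infty\le r^{-n}$ for $0\le n\le N+1$. Let $\mathcal B_r=\{|\Re z-x|\le4r,\ 0<y\le r\}$. The Helffer--Sj\"ostrand formula \cite[Chapter 2]{Davies} represents every $r$-bump as
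\begin{equation}\label{eq:HS}
f(\gamma)=\Re\int_{\mathcal B_r}\frac{K_f(z)}{z-\gamma}\,d^2z,\qquad |K_f(z)|\le\frac{C_N}r\Big(\frac yr\Big)^N .
\end{equation}

\section{Overview of proofs}

The error is an integral against the random measures $\hat\nu_i=\sum_l|v_i^*u_l|^2\delta_{\gamma_l}$, and we want to replace these by the $\nu_i$.

\paragraph{Smooth statistics.}
We use the cumulant expansion of \cite{KKP} and approximate subordination, as in \cite{CDFF,DF}. The point is to express every error through $\|(z-\hat M)^{-1}\|_F$ rather than $d$, in a form that is summable over all dyadic scales. We then use an idea of Haagerup and Thorbj\o rnsen \cite{HT}: resolvent estimates that deteriorate polynomially near the real line still control smooth functions.

\paragraph{The sharp cut.}
Smoothing the cut at $x$ affects a window that may contain far more than $k$ eigenvalues, so counting them is too wasteful. However, one of the subspaces $\operatorname{ran}P$ and $\ker P$ always has little mass in the window. We smooth toward that side. The dominant cost of smoothing then depends only on the number of retained eigenvalues, and it cancels because this number is exactly $k$.

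\paragraph{The formula.}
The integrals in \eqref{eq:defE} become elementary in the variable $w$. In particular, $\cL$ is a sum over the triangles with vertices $\sigma_i,\sigma_j,\omega(x)$. An inequality for triangles gives $\cL\le2\cS$.

\section{The private mechanism: Proof of Theorem \ref{thm:private}}\label{sec:private}

\paragraph{Privacy.}
Neighbors satisfy $\|M-M'\|_F^2\le2$. For either noise distribution, shifting one entry by an admissible amount $t$ costs at most $\alpha t^2/(2T_0)$ in R\'enyi divergence of order $\alpha$ \cite[Proposition 5]{CKS}. Summing over entries gives $\alpha/T_0$. By \cite{BS}, releasing $\hat M$ is $(\varepsilon',\delta)$-private with $\varepsilon'=1/T_0+2\sqrt{\log(1/\delta)/T_0}\le\varepsilon$. The output is a function of $\hat M$.

\paragraph{Utility.}
The discrete Gaussian of scale $\rho\ge1$ has variance at most $\rho^2$ and sub-Gaussian tails at scale $\rho$ \cite[Corollary 17]{CKS}. By Poisson summation its atoms have mass at most $1/(\sqrt{2\pi}\rho)$, so its variance is at least $c\rho^2$. Thus $E/\sqrt T$ satisfies Assumption \ref{ass} with absolute constants, and Theorem \ref{thm:main} applies.

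Let $B=(\sqrt2\sigma_k/g+C)^2Tkd$. Since $\cS\le Tkd/g^2$, Theorem \ref{thm:formula} gives $\cE\le B$. Also $\cR\le3B/k$. This proves \eqref{eq:worst}. \qed

\section{Wigner perturbations: Proof of Theorem \ref{thm:main}}\label{sec:main}

This section uses the results of Sections \ref{sec:formula} and \ref{sec:smooth}, whose proofs do not rely on Theorem \ref{thm:main}.

\subsection{Choice of scales}\label{sec:scales}

If $s_*<1$, take $x=\zeta(t)$, where $t$ attains the minimum defining $s_*$. This choice is allowed by \eqref{eq:count} below. Otherwise take any allowed $x$. In both cases $s(\omega(x+\ii y))\le s_*$ for all $y>0$.

Fix $Q\ge2$. We write $X\lesssim X'$ or $X=O_Q(X')$ for $|X|\le CQ^CX'$. With $C_1$ from Lemma \ref{lem:stab}, let $y_0$ be the least $y\ge C_1Q^3$ such that $\beta(x+\ii y)\le Q$. There are two cases.
\begin{itemize}
\item \emph{Case 1:} $y_0=C_1Q^3$. This is the case whenever $s_*\le1-1/Q$.
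\item \emph{Case 2:} $y_0>C_1Q^3$. Then $\beta=Q$ at $x+\ii y_0$, so $s_*\ge s(w)\ge\frac12$ and $y_0=\eta/Q\le\sqrt{2d}/Q$.
\end{itemize}
A \emph{scale} is a number $r=2^ny_0$ with $n\ge0$ an integer. Let $\Lambda$ be the least scale that is at least $\sqrt{d/s_*}$. Then
\begin{equation}\label{eq:Lambda}
d/\Lambda^2\le s_*,\qquad (x^2+\Lambda^2)s_*\lesssim\cR .
\end{equation}
Fix a smooth nondecreasing function $\chi_*$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. A \emph{step} is one of the functions $\chi_*((\gamma-x)/y_0-n)$ with $n\in\{-2,-1,0,1\}$, or the square of one of them.

\begin{proposition}[\bf Smooth spectral statistics]\label{prop:smooth}
Let $\chi$ be a step. Let $p_i(\gamma)=\sum_{n=0}^2c_{in}((\gamma-x)/\Lambda)^n$ be real polynomials with $|c_{i2}|\le1$ and $|c_{i0}|,|c_{i1}|\le1+|\sigma_i-x|/\Lambda$. Then
\[
\sum_i\Big|\E\int p_i\chi\,d\hat\nu_i-\int p_i\chi\,d\nu_i\Big|\lesssim s_*,\qquad \Var\tr\chi(\hat M)\lesssim s_* .
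\]
\end{proposition}

\noindent
This is proved in Section \ref{sec:smooth}.

\subsection{Completing the proof}

\paragraph{Step 1. Choosing the side.}
Let $I=[x-y_0,x+y_0]$ and $I'=[x-2y_0,x+2y_0]$. For an index set $J$, write $\nu_J=\sum_{i\in J}\nu_i$, and define $\hat\nu_J$ in the same way. Evaluate $\eta$ and $D_i$ at $x+\ii y_0$. By \eqref{eq:beta},
\begin{equation}\label{eq:window}
\nu_J(I')\le5y_0\eta\sum_{i\in J}|D_i|^2 .
\end{equation}
From now on, $J$ is whichever of $[k]=\{1,\dots,k\}$ and its complement has the smaller sum $\sum_J|D_i|^2$. Let $\chi^+$ and $\chi^-$ be the unsquared steps that rise on $[x,x+y_0]$ and $[x-y_0,x]$. If $J=[k]$, put $\chi=\chi^+$ and $\epsilon=1$. Otherwise put $\chi=\chi^-$ and $\epsilon=-1$. Let $I_0$ be the interval on which $\chi$ rises. The definition of $\cL$ gives $\nu(I_0)\le\cL+\nu_J(I)$.

In Case 1, \eqref{eq:window} gives $\nu(I')\lesssim s_*$. In Case 2, the indices outside $J$ have $\sum|D_i|^2\ge\frac14$. So \eqref{eq:window}, Lemma \ref{lem:rows} and $\cL\le2\cS$ give
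\begin{equation}\label{eq:case2}
\nu_J(I')\le20\,\cS/Q,\qquad \nu_{[k]}(I')\le5k/Q,\qquad \nu(I_0)\le C\cS .
\end{equation}

\paragraph{Step 2. Comparing $\hat P$ with $\chi(\hat M)$.}
Write $Z=\hat P-\chi(\hat M)=\sum_lZ_lu_lu_l^*$. Call $l$ \emph{exceptional} if $Z_l\ne0$ and $\gamma_l\notin I$. The number of exceptional indices satisfies
\[
n_{\rm ex}\le(\tr\chi^+(\hat M)-k)_++(k-\tr\chi^-(\hat M))_+ .
\]
Since $\int\chi^+d\nu\le k\le\int\chi^-d\nu$, Proposition \ref{prop:smooth} gives $\E n_{\rm ex}\le\E n_{\rm ex}^2\lesssim s_*$.

According as $\chi(\gamma_k)\ge\frac12$ or not, $\sum_{l\le k}(1-\chi(\gamma_l))$ or $\sum_{l>k}\chi(\gamma_l)$ is at most $2\tr(\chi-\chi^2)(\hat M)$. Hence $\|Z\|_1\le|\tr Z|+4\tr(\chi-\chi^2)(\hat M)$. Moreover, a difference of two steps lies between $\one_I$ and $\one_{I'}$. Proposition \ref{prop:smooth} therefore gives
\begin{align*}
n_0&:=\nu(I_0)+(\E\|Z\|_1^2)^{1/2}\le C\nu(I_0)+O_Q(\sqrt{s_*}),\\
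n_J&:=\nu_J(I)+\E\hat\nu_J(I)\le2\nu_J(I')+O_Q(s_*),
\end{align*}
and the same bound for $n_{[k]}$, defined with $[k]$ in place of $J$.

\paragraph{Step 3. The subspace error.}
Since $1-2\cdot\one_{i\le k}=\epsilon(1-2\cdot\one_{i\in J})$,
\[
\|\hat P-P\|_F^2=(1+\epsilon)k-2\epsilon\sum_{i\in J}v_i^*\hat Pv_i,\qquad
\cL=(1+\epsilon)k-2\epsilon\,\nu_J(x,\infty).
\]
Replace both sharp cuts by $\chi$ and apply Proposition \ref{prop:smooth}. This gives
\begin{equation}\label{eq:sub}
\big|\E\|\hat P-P\|_F^2-\cL\big|\le2n_J+O_Q(s_*).
\end{equation}

\paragraph{Step 4. The matrix error.}
Let $p_i(\gamma)=\gamma^2-2\gamma\sigma_i\one_{i\le k}-\epsilon x^2$. Both sharp cuts retain total mass $k$, so
\begin{align*}
\|\hat M_k-M_k\|_F^2&=\|M_k\|_F^2+\epsilon x^2k+\sum_{l\le k}\sum_i|v_i^*u_l|^2p_i(\gamma_l),\\
\cE&=\|M_k\|_F^2+\epsilon x^2k+\sum_i\int_x^\infty p_i\,d\nu_i .
\end{align*}
Proposition \ref{prop:smooth} applies to $p_i/(C(x^2+\Lambda^2))$. By \eqref{eq:Lambda}, once both cuts are replaced by $\chi$, the expectations of these expressions differ by $O_Q(\cR)$.

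To bound the cost of the replacement, write
\begin{equation}\label{eq:split}
p_i(\gamma)=(\gamma^2-x^2)(1-2\cdot\one_{i\le k})-2\epsilon x^2\one_{i\in J}+2\gamma(\gamma-\sigma_i)\one_{i\le k},
\end{equation}
and note that $\sum_i|v_i^*u_l|^2(\gamma_l-\sigma_i)^2=\|Wu_l\|^2\le\|W\|^2$. Put $\bar\sigma=\sigma_k+\sqrt d+y_0$.

An exceptional index has either $l>k$ or $\gamma_l<x$. By Weyl's inequality, it has $|\gamma_l|\le2\bar\sigma+\|W\|$. By \eqref{eq:norm}, such indices cost at most $C\E[n_{\rm ex}(\bar\sigma^2+\|W\|^2)]\lesssim\cR$.

By \eqref{eq:split} and Cauchy--Schwarz, the indices with $\gamma_l\in I$ cost at most
\[
C\Big(\bar\sigma y_0\|Z\|_1+\bar\sigma^2\hat\nu_J(I)+\bar\sigma\|W\|\sqrt{\|Z\|_1\,\hat\nu_{[k]}(I)}\Big).
\]
By \eqref{eq:spread}, the cost of the replacement in $\cE$ obeys the same bound, with $\nu(I_0)$, $\nu$ and $2\sqrt d$ in place of $\|Z\|_1$, $\hat\nu$ and $\|W\|$. H\"older's inequality and \eqref{eq:norm} now give
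\begin{equation}\label{eq:mat}
\big|\E\|\hat M_k-M_k\|_F^2-\cE\big|\le C\Big(\bar\sigma y_0n_0+\bar\sigma^2n_J+\bar\sigma\sqrt{d\,n_0\,n_{[k]}}\Big)+O_Q(\cR).
\end{equation}

\paragraph{Step 5. Choosing $Q$.}
In Case 1 we have $y_0\lesssim1$, $n_0\lesssim\sqrt{s_*}$ and $n_J,n_{[k]}\lesssim s_*$. So \eqref{eq:sub} is $O_Q(s_*)$ and \eqref{eq:mat} is $O_Q(\cR)$. Taking $Q=2/(1-s_*)$ proves the last sentence of the theorem.

In Case 2 we have $\bar\sigma^2\le C\cR$, and Theorem \ref{thm:formula} gives $\bar\sigma^2\cS+kd\le C\cE$. Use \eqref{eq:case2}, the bound $y_0\le C\bar\sigma/Q$, and
\[
\bar\sigma\sqrt{d\,n_0\,n_{[k]}}\le Q^{-1/2}\bar\sigma^2n_0+Q^{1/2}d\,n_{[k]} .
\]
It follows that in both cases \eqref{eq:sub} is at most $C\cL/Q+CQ^Cs_*$, and \eqref{eq:mat} is at most $C\cE/\sqrt Q+CQ^C\cR$. By Theorem \ref{thm:formula}, $s_*\le C\cL$ and $\cR\le C\cE$. Take $Q$ to be the larger of $2$ and a small power of $\cL/s_*$, respectively $\cE/\cR$. \qed

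\section{The deterministic error: Proof of Theorem \ref{thm:formula}}\label{sec:formula}

In this section we regard $D_i=(w-\sigma_i)^{-1}$ as a function of $w$, and put $\vartheta_i=\arg(w-\sigma_i)\in[0,\pi]$. Sums over pairs run over $i\le k<j$.

\begin{lemma}\label{lem:rows}
Suppose $s(w)\le1$ and $0\le c_{ij}\le\min\{g_{ij}^{-2},|D_i|^2,|D_j|^2\}$. Then $\sum c_{ij}\le\cS$. This applies in particular to $c_{ij}=\eta^2|D_i|^2|D_j|^2$, where $\eta=\Im w$.
\end{lemma}

\begin{proof}
Each row or column sum is at most $1$, and at most the corresponding sum of $g_{ij}^{-2}$. For the second claim, $\eta|D_i|\le1$ and $\eta g_{ij}|D_i||D_j|=\sin(\vartheta_i-\vartheta_j)\le1$.
\end{proof}

\subsection{Changing variables}

Let $\phi$ be a real polynomial. Let $\Psi$ be an antiderivative of $\phi(\zeta(w))\zeta'(w)D_i$ in the upper half-plane that is real on $(\sigma_1,\infty)$. Then $\Psi\circ\omega$ is an antiderivative of $\phi(z)/(\omega(z)-\sigma_i)$ and is continuous up to the real line. Hence
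\begin{equation}\label{eq:anti}
\int_{x'}^\infty\phi\,d\nu_i=\frac1\pi\Im\Psi(\omega(x'))\qquad(x'\in\mathbb R).
\end{equation}

Take $\phi=1$, so that $\Psi'=D_i-\sum_jD_iD_j^2$. Define $\Phi(\vartheta)=(\vartheta-\sin\vartheta\cos\vartheta)/\pi$. This function is odd and increasing, and $\Phi(\vartheta)+\Phi(\pi-\vartheta)=1$. For $g_{ij}\ne0$ we have $D_iD_j^2=(D_i-D_j)/g_{ij}^2-D_j^2/g_{ij}$. The imaginary part of its antiderivative is
\[
\frac{\vartheta_i-\vartheta_j}{g_{ij}^2}-\frac{\eta|D_j|^2}{g_{ij}}
=\frac{\pi\Phi(\vartheta_i-\vartheta_j)}{g_{ij}^2}+|D_j|^2\sin\vartheta_i\cos\vartheta_i .
\]
Here we used the sine identity above and $\cos(\vartheta_i-\vartheta_j)=|D_i||D_j|\,(|w-\sigma_i|^2+g_{ij}\Re(w-\sigma_i))$. For $g_{ij}=0$, only the last term is present. At $w=\omega(x')$, either $s(w)=1$ or $\sin\vartheta_i=0$. Therefore
\begin{equation}\label{eq:count}
\nu_i(x',\infty)=\Phi(\vartheta_i)-\sum_{j:\,g_{ij}\ne0}\frac{\Phi(\vartheta_i-\vartheta_j)}{g_{ij}^2},\qquad
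\nu(x',\infty)=\sum_i\Phi(\vartheta_i).
\end{equation}

Let $\ell_+(x')=\sum_{i\le k}\nu_i(-\infty,x')$ and $\ell_-(x')=\sum_{j>k}\nu_j(x',\infty)$. Pairs on the same side of $k$ cancel by antisymmetry, so
\begin{equation}\label{eq:ell}
\ell_+=\sum_{i\le k}\Phi(\pi-\vartheta_i)+\sum\frac{\Phi(\vartheta_i-\vartheta_j)}{g_{ij}^2},\qquad
\ell_-=\sum_{j>k}\Phi(\vartheta_j)+\sum\frac{\Phi(\vartheta_i-\vartheta_j)}{g_{ij}^2}.
\end{equation}
The function $\ell_+$ is nondecreasing, $\ell_-$ is nonincreasing, and $\ell_+(x)=\ell_-(x)=\cL/2$.

\subsection{Proof of part (a)}

\paragraph{Upper bound.}
Let $w=\omega(x)$. If $w$ is real, \eqref{eq:count} places it in $(\sigma_{k+1},\sigma_k)$. Then $\cL/2=\sum g_{ij}^{-2}$, and Lemma \ref{lem:rows} applies.

Otherwise $\sum_{i\le k}|D_i|^2+\sum_{j>k}|D_j|^2=1$. The two single sums in \eqref{eq:ell} are equal, so $\cL/2=\sum c_{ij}$, where
\[
c_{ij}=\frac{\Phi(\vartheta_j)}{|w-\sigma_i|^2}+\frac{\Phi(\pi-\vartheta_i)}{|w-\sigma_j|^2}+\frac{\Phi(\vartheta_i-\vartheta_j)}{g_{ij}^2}.
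\]
Each term is $\Phi$ of an angle of the triangle $\sigma_j,\sigma_i,w$, divided by the square of the opposite side.

The function $\psi(\vartheta)=\Phi(\vartheta)/\sin^2\vartheta=-(\vartheta\cot\vartheta)'/\pi$ has a power series on $[0,\pi)$ with nonnegative coefficients and no constant term. It is therefore superadditive. Let the triangle have circumdiameter $\rho$ and angles $\alpha_1,\alpha_2,\alpha_3$, in any order. By the law of sines,
\[
c_{ij}=\frac{\psi(\alpha_1)+\psi(\alpha_2)+\psi(\alpha_3)}{\rho^2}\le\frac{\psi(\alpha_1)+\psi(\pi-\alpha_1)}{\rho^2}=\frac1{(\rho\sin\alpha_1)^2}.
\]
So $c_{ij}$ is at most the inverse square of each side, and Lemma \ref{lem:rows} gives $\cL\le2\cS$.

\paragraph{Lower bound.}
Let $\mu=(\sigma_k+\sigma_{k+1})/2$. Take the least $\eta\ge0$ for which $w=\mu+\ii\eta$ has $s(w)\le1$. Then $x'=\zeta(w)$ is real, and $\cL/2\ge\min(\ell_+(x'),\ell_-(x'))$. If $\eta=0$, this minimum is $\sum g_{ij}^{-2}\ge\cS$.

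Suppose $\eta>0$. Let $k_+$ and $k_-$ count the eigenvalues within $\eta$ of $\mu$ on the two sides. Both are at most $2\eta^2$, and each such eigenvalue adds at least $\Phi(\pi/4)$ to its single sum in \eqref{eq:ell}. Pairs with $g_{ij}\ge\eta$ have $\vartheta_i-\vartheta_j\ge\pi/4$. There are at most $k_+k_-\le2\eta^2\min(k_+,k_-)$ other pairs. Hence
\[
\cL\ge c\sum\frac1{g_{ij}^2+\eta^2}.
\]
Since $s(w)=1$, we may assume $\sum_{j>k}|D_j|^2\ge\frac12$, exchanging rows and columns if necessary. If $\sigma_i-\mu\le\eta$, then $g_{ij}^2+\eta^2\le3|D_j|^{-2}$, and row $i$ sums to at least $\frac16$. Otherwise it sums to at least $\frac12\sum_jg_{ij}^{-2}$. Thus $\cL\ge c\cS$.

Finally, $s(\mu)\le8\sum g_{ij}^{-2}$ and $\cS\ge\min(1,\sum g_{ij}^{-2})$, so $s_*\le8\cS$. \qed

\subsection{Proof of part (b)}

By \eqref{eq:weyl}, $\nu$-almost every $\gamma>x$ is at least $\sigma_k-2\sqrt d$, and $\nu$-almost every $\gamma<x$ lies in $[-2\sqrt d,\sigma_k+2\sqrt d]$. Checking the four cases of the indicators gives
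\[
\big|(\gamma-\sigma_k)\one_{\gamma>x}-(\sigma_i-\sigma_k)\one_{i\le k}\big|
\le\big(|\gamma-\sigma_i|+2\sqrt d\big)\max(\one_{\gamma>x},\one_{i\le k}).
\]
Square, integrate against $\nu_i$, and sum over $i$. The result is at most $Ckd$, by \eqref{eq:spread} and because each $\nu_i$ has variance $d$. The triangle inequality in $L^2$ gives the first claim.

It remains to show $\cE\ge ckd$. Call $i\le k$ large if $\sigma_i\ge\sqrt d/2$. For large $i$ and $\gamma<x$ we have $|\gamma-\sigma_i|\le5\sigma_i$, so index $i$ contributes at least $d/25$ to $\cE$. This suffices if there are at least $k/12$ large indices.

Otherwise, consider the set $\{\gamma>\max(x,\sqrt d)\}$. By \eqref{eq:weyl} it has $\nu$-mass at least $k/6$, of which at least $k/12$ comes from indices that are not large. For those indices the integrand on this set is at least $d/4$. \qed

\subsection{Proof of part (c)}

By \eqref{eq:count} we may take $x=\zeta(t)$, and \eqref{eq:ell} gives $\cL$. Write $\langle f\rangle$ for the sum of the residues of $f$ to the right of $t$. The right side of \eqref{eq:anti} is then $\langle\Psi'\rangle$. Put
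\[
m_+=\sum_{i\le k}D_i,\qquad m_-=\sum_{j>k}D_j,\qquad m=m_++m_-,\qquad q=\sum_{i\le k}\sigma_iD_i^2 .
\]
Expand the square in \eqref{eq:defE} and integrate by parts, using $\zeta=w+m$. This gives
\[
\cE=\sum_{i\le k}\sigma_i^2+\langle w^2m+wm^2+m^3/3\rangle-\langle(w+m)^2q\rangle .
\]
The terms $\sum_{i\le k}\sigma_i^2+\langle w^2m\rangle-\langle w^2q\rangle$ cancel. The others are computed directly, or from the residues to the left of $t$ and at infinity:
\begin{align*}
\langle wm^2\rangle&=k^2+2\sum\frac{\sigma_i}{g_{ij}},&
\langle wmq\rangle&=\sum\Big(\frac{\sigma_i}{g_{ij}}-\frac{\sigma_i^2}{g_{ij}^2}\Big),\\
\langle m^3/3\rangle&=\sum_{i\le k}a_i^2-\sum_{j>k}b_j^2=\sum\frac{a_i-b_j}{g_{ij}},&
\langle m^2q\rangle&=2\sum\frac{\sigma_i(b_j-a_i)}{g_{ij}^2}.
\end{align*}
Combining them gives the formula. \qed

\section{Smooth spectral statistics: Proof of Proposition \ref{prop:smooth}}\label{sec:smooth}

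Let $G=(z-\hat M)^{-1}$, $H=\|G\|_F^2=-\Im\tr G/y$ and $h=\E H$. Write $W=\sum_\alpha\xi_\alpha B_\alpha$, where the $\xi_\alpha$ are independent and real, with mean zero, variance one and $\E|\xi_\alpha|^{4+\tau}\le C$. Each $B_\alpha$ is a bounded real multiple of $e_ae_b^*+e_be_a^*$, of $\ii(e_ae_b^*-e_be_a^*)$, or of $e_ae_a^*$. Direct calculation gives
\[
\sum_\alpha B_\alpha AB_\alpha=(\tr A)I+\cJ(A).
\]
Here $\cJ(A)$ is $\operatorname{diag}(c_aA_{aa})$ with $|c_a|\le C$, plus $A^\top$ in the real case. Thus $\|\cJ(A)\|_q\le C\|A\|_q$ for every $q\ge1$.

\subsection{Removing one noise variable}

Assume $y\ge C_0$ for a large constant $C_0$. Fix $\alpha$, with indices $a,b$ that may coincide, and drop the subscript. Let $R$ be the resolvent with $\xi$ set to zero, so that $G=R+\xi RBG=R+\xi GBR$. Put
\[
r_c=\|Re_c\|=\|e_c^*R\|\le1/y,\qquad \lambda=\sqrt{r_ar_b},\qquad \Gamma=\sum_{c\in\{a,b\}}r_c^{-1/2}e_ce_c^* .
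\]
Then
\begin{equation}\label{eq:cols}
\|(G-R)e_c\|,\ \|e_c^*(G-R)\|\le C|\xi|r_c/y .
\end{equation}
We have $B=\lambda\Gamma B\Gamma$, $\|\Gamma R\Gamma\|\le2$ and $\|\Gamma R\|_F^2=\|R\Gamma\|_F^2\le r_a+r_b$. So $\mathsf Z=\lambda\Gamma R\Gamma B$ satisfies $\|\mathsf Z\|\le C_2\lambda$, and $\Gamma G=\Gamma R+\xi\mathsf Z\Gamma G$.

Call $\xi$ \emph{small} if $C_2|\xi|\lambda\le\frac12$, and \emph{large} otherwise. For small $\xi$,
\begin{equation}\label{eq:series}
(BG)^n=\lambda\,\Gamma B\,\mathsf Z^{n-1}(I-\xi\mathsf Z)^{-n}\,\Gamma R .
\end{equation}
If $|\xi|\le2$, then $\xi$ is small and $r_c\le2\|Ge_c\|$. To pass from $R$ back to $G$, we use that
\begin{equation}\label{eq:transfer}
\E f\le\tfrac43\,\E[f\one_{|\xi|\le2}]\qquad\text{for }f\ge0\text{ independent of }\xi .
\end{equation}
For example, $\sum_\alpha\E\lambda^4\le C\E H^2$.

\begin{lemma}[\bf Variances]\label{lem:var}
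For $y\ge C_0$ and deterministic $A$ with $\|A\|\le1$,
\[
y^2\Var\tr(AG)+\Var\tr\arctan\frac{\hat M-\Re z}{y}\le C\,\E[H+H^2],\qquad \E H^2\le2(h+h^2).
\]
\end{lemma}

\begin{proof}
We have $\|G-R-\xi RBR\|_1\le C\xi^2\lambda^2/y$. For small $\xi$, this follows from \eqref{eq:series}, because the matrix equals $\xi R(BG-BR)$. For large $\xi$, it follows from $\|RBR\|_1\le C\lambda/y$ and $\|G-R\|_1\le4/y$, since $G-R$ has rank at most two.

If $|\xi|\le2$, then \eqref{eq:cols} gives $|\tr(ARBR)|\le C(|(GAG)_{ab}|+|(GAG)_{ba}|+\lambda^2/y)$. Since $\|GAG\|_F^2\le H/y^2$, Efron--Stein and \eqref{eq:transfer} bound the first variance.

The second statistic has derivative $-\Im\tr(BG)$ in $\xi$. For small $\xi$, \eqref{eq:series} gives $\tr(BG)=\tr(BR)+O(|\xi|\lambda^2)$. So setting $\xi$ to zero changes the statistic by at most $|\xi\tr(BR)|+C\xi^2\lambda^2$. The same bound holds for large $\xi$, since by interlacing the change is at most $2\pi$. If $|\xi|\le2$, then $|\tr(BR)|\le C(|G_{ab}|+|G_{ba}|+\lambda^2)$. We conclude as before.

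Finally, $\Var H\le Cy^{-4}(h+\E H^2)$, which gives the last claim when $C_0$ is large.
\end{proof}

\begin{lemma}[\bf Cumulant expansion in trace norm]\label{lem:cum}
Let $\Xi=\E[WG]-(\E\tr G)\,\E G$. Let $y\ge C_0$, and let $F\succeq0$ be deterministic with $\|F\|\le2/y$. Put $U=H+\|F\|_F^2$ and $V=\tr|G|^{2+\tau}+\tr F^{2+\tau}$. Then
\begin{align}
\|F(\Xi-\E[\cJ(G)G])\|_1&\le C\,\E\big[y^{\tau-1}UV+y^{-2}(U+U^2)\big],\label{eq:cum1}\\
\|F\Xi\|_1&\le Cy^{-1}\E\big[(1+U)(y^\tau V+U/y)\big].\label{eq:cum2}
\end{align}
\end{lemma}

\begin{proof}
Since $\|F\cJ(G)G\|_1\le C\|F\|_3\|G\|_3^2\le Cy^{\tau-1}V$, it suffices to prove \eqref{eq:cum1}. Put $\kappa=\E\xi^3$ and $\Upsilon=\xi BG-(BG)^2-\kappa(BG)^3$. Then
\[
\Xi-\E[\cJ(G)G]=\E[(\tr G-\E\tr G)G]+\sum_\alpha\kappa_\alpha\E(B_\alpha G)^3+\sum_\alpha\E\Upsilon_\alpha .
\]
We test against $AF$ with $\|A\|\le1$. By Lemma \ref{lem:var}, the first term contributes at most $Cy^{-3}\E[H+H^2]$.

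\emph{The cubic term.} Let $X=GAF$, so that $\|X\|\le2/y^2$ and $\|X\|_F\le2\sqrt H/y$. We must bound $\sum_\alpha\kappa_\alpha\tr(XB_\alpha GB_\alpha GB_\alpha)$. Imaginary parts have $\kappa_\alpha=0$. Terms with $a=b$ total at most $C\sum_a|X_{aa}||G_{aa}|^2\le CH/y^2$. The remaining terms share one coefficient and are symmetric in $a,b$, so we may sum over all pairs $(a,b)$.

Expanding the trace gives products of one entry from each of $X,G,G$. Either all three entries are off-diagonal, or one is an $aa$ entry, one is a $bb$ entry and one is off-diagonal. In the second case the sum is a bilinear form evaluated at two diagonals. In both cases it is at most the spectral norm of one factor times the Frobenius norms of the other two. This is at most $CH/y^2$.

\emph{The remainder.} Condition on everything except $\xi$. The matrix
\[
\Upsilon^0=\xi BR+(\xi^2-1)(BR)^2+(\xi^3-2\xi-\kappa)(BR)^3
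\]
has mean zero. It consists of the terms of order at most two in $\mathsf Z$ when $\Upsilon$ is expanded by \eqref{eq:series}. Put $q_c=r_c+\|Fe_c\|\le3/y$. For small $\xi$,
\[
\|F(\Upsilon-\Upsilon^0)\|_1\le C(1+\xi^4)\lambda^4\|F\Gamma\|_F\|\Gamma R\|_F\le C(1+\xi^4)\,q_a^2q_b^2(q_a+q_b).
\]
For large $\xi$, the same bound holds for $\|F\Upsilon^0\|_1$, because $|\xi|>2$ and $(|\xi|\lambda)^n\le C(|\xi|\lambda)^4$ for $n\le3$. For large $\xi$ we also have, by \eqref{eq:cols} and $\|BG\|\le C$,
\[
\|F\Upsilon\|_1\le C|\xi|\,\|FBG\|_1\le C(|\xi|+\xi^2/y)\,q_aq_b .
\]
The moment assumption gives $\E_\xi[(|\xi|+\xi^2/y)\one_{\rm large}]\le C(\lambda^3+\lambda^{2+\tau}/y)$. Since $\lambda^2\le q_aq_b$, altogether
\[
\|F\,\E_\xi\Upsilon\|_1\le Cy^{\tau-1}q_a^2q_b^2(q_a^\tau+q_b^\tau).
\]
Use \eqref{eq:transfer} to replace $r_c$ by $\|Ge_c\|$, and sum over $a,b$. Jensen's inequality gives $\sum_c\|Ge_c\|^{2+\tau}\le\tr|G|^{2+\tau}$, and likewise for $F$. The total is at most $Cy^{\tau-1}\E[UV]$.
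\end{proof}

\subsection{Approximate subordination}

Let $\Delta=\E G-D$ and $\Delta_i=v_i^*\Delta v_i=\int(z-\gamma)^{-1}d(\E\hat\nu_i-\nu_i)$. The identities $(z-M)G=I+WG$ and $z=w+\tr D$ give
\begin{equation}\label{eq:sc}
D^{-1}\Delta=(\tr\Delta)\,\E G+\Xi .
\end{equation}

\begin{lemma}[\bf Stability]\label{lem:stab}
There is $C_1\ge C_0$ such that $y\ge C_1\beta(z)^3$ implies $\|\Delta\|_1\le2\beta\|D\Xi\|_1$ and $h\le2(\beta-1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:sc}, $\|\Delta\|_1\le s(w)\|\Delta\|_1+\|\Delta\|_1^2/\eta+\|D\Xi\|_1$. Suppose $\|\Delta\|_1\le1$. Then \eqref{eq:beta} gives $\|\Delta\|_1\le2\beta\|D\Xi\|_1$. Also $|h-(\beta-1)|\le\|\Delta\|_1/y$, so $h\le\beta$.

Apply \eqref{eq:cum2} with $F=|D|$, using $y^\tau V\le CU$, $s(w)\le\beta-1$ and Lemma \ref{lem:var}. This gives
\[
\|\Delta\|_1\le C\beta^2(h+\beta-1)/y\le\tfrac12
\]
when $C_1$ is large.

The condition $y\ge C_1\beta^3$ persists as $y$ increases. The function $\|\Delta\|_1$ is continuous and tends to zero as $y\to\infty$. So the supposition holds throughout. Finally, the last display gives $|h-(\beta-1)|\le(h+\beta-1)/3$.
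\end{proof}

We return to the setting of Section \ref{sec:scales}. Define the random measure $\mathfrak m=\sum_l\delta_{\gamma_l}+\nu+d\,\delta_{x+\Lambda}$. For each scale $r$, put $z_r=x+\ii r$ and
\[
U_r=\int\frac{d\mathfrak m}{|z_r-\gamma|^2},\qquad V_r=\int\frac{d\mathfrak m}{|z_r-\gamma|^{2+\tau}},\qquad
\mathfrak e_r=\E\big[(1+U_r)(r^\tau V_r+U_r/r)\big].
\]
Summing geometric series gives $\sum_rr^\tau V_r\le CU_{y_0}$. Also $U_r\le U_{y_0}$ and $\beta(z_{y_0})-1\le Qs_*$. So Lemmas \ref{lem:var} and \ref{lem:stab} and \eqref{eq:Lambda} give
\begin{equation}\label{eq:sum}
\sum_r\mathfrak e_r\le C\,\E[U_{y_0}+U_{y_0}^2]\lesssim s_* .
\end{equation}

At large scales we subtract one explicit term. Let $G_0=(z-M)^{-1}$ and $\Delta^0=G_0\cJ(G_0)G_0$. Then
\[
\Delta_i^0:=v_i^*\Delta^0v_i=\sum_j\frac{J_{ij}}{(z-\sigma_i)^2(z-\sigma_j)},\qquad
J_{ij}=v_i^*\cJ(v_jv_j^*)v_i\in\mathbb R,\qquad \sum_{i,j}|J_{ij}|\le Cd .
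\]

\begin{lemma}[\bf Estimates at one scale]\label{lem:box}
Let $z\in\mathcal B_r$ and $\varpi_i=1+|\sigma_i-x|/(\Lambda+r)$. Let $\lesssim_z$ hide a factor $C(Qr/y)^C$. Then
\[
\sum_i\varpi_i|\Delta_i|\lesssim_z\frac{\mathfrak e_r}r,\qquad \Var\tr G\lesssim_z\frac{s_*}{r^2}.
\]
If $r\ge\Lambda$, then also $\sum_i\varpi_i|\Delta_i-\Delta_i^0|\lesssim_zd^{3/2}/r^4$.
\end{lemma}

\begin{proof}
For real $\gamma$ we have $|z_r-\gamma|\le6(r/y)|z-\gamma|$, so $\beta(z)\lesssim_z1$. Take $F=|D|+I/(\Lambda+r)$. Then $\|F\|\le2/y$ and $\|F\|_F\le2$. Jensen's inequality gives $U\lesssim_zU_r$ and $V\lesssim_zV_r$. Since $|w-x|\le\sqrt d+5r$, we also have $\varpi_i|D_i|\le Cv_i^*Fv_i$. If $r\ge\Lambda$, then $U_r\le3d/r^2\le3$ and $\mathfrak e_r\le Cd/r^2$.

\emph{Suppose $y\ge C_1\beta(z)^3$.} By \eqref{eq:sc}, Lemma \ref{lem:stab} and \eqref{eq:cum2},
\[
\sum_i\varpi_i|\Delta_i|\le C\|FD^{-1}\Delta\|_1\le C\big(\|\Delta\|_1\sqrt h+\|F\Xi\|_1\big)\lesssim_z\|F\Xi\|_1\lesssim_z\mathfrak e_r/r .
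\]
The variance bound follows from Lemma \ref{lem:var} and \eqref{eq:sum}.

Now let $r\ge\Lambda$. Since $D^{-1}G_0=I-(\tr D)G_0$,
\begin{align*}
D^{-1}(\Delta-\Delta^0)={}&(\tr\Delta)\E G+\big(\Xi-\E[\cJ(G)G]\big)\\
&+\E[\cJ(G)G-\cJ(G_0)G_0]+(\tr D)\Delta^0 .
\end{align*}
Multiply by $F$ and take trace norms. The first term is $\lesssim_zd^2/r^5$. By \eqref{eq:cum1}, the second is $\lesssim_zd^2/r^5+d/r^4$. The last two are $\lesssim_zd^{3/2}/r^4$, because $\|G-G_0\|\le\|W\|/y^2$ and $|\tr D|\le\sqrt d$. As $r\ge\sqrt d$, the third claim follows.

\emph{Suppose $y<C_1\beta(z)^3$.} Then $1\le r\lesssim_z1$, so powers of $r$ are harmless. We compare with $z_r$, where the first case applies. We have
\[
\big|(z-\gamma)^{-1}-(z_r-\gamma)^{-1}\big|\le C(r^2/y)\,|z_r-\gamma|^{-2}.
\]
Integrating against $\E\hat\nu_i+\nu_i$ gives $|\Delta_i(z)|\le C(r/y)(|\Delta_i(z_r)|+|\Im D_i(z_r)|)$. At $z_r$,
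\[
\sum_i\varpi_i|\Im D_i|\le Qr\sum_i\varpi_i|D_i|^2\le CQr\|F\|_F^2\le CQr^2\mathfrak e_r .
\]
This proves the first claim. The second follows from $|\tr G(z)-\tr G(z_r)|\le C(r^2/y)H(z_r)$ and \eqref{eq:sum}. For the third, both $\sum_i\varpi_i|\Delta_i|$ and $\sum_i\varpi_i|\Delta_i^0|$ are $\lesssim_zd/r^3\lesssim_zd^{3/2}/r^4$.
\end{proof}

\subsection{Summing over scales}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
Choose $N\ge3$ in \eqref{eq:HS} larger than the exponent in Lemma \ref{lem:box}. Then the kernel $K_f$ absorbs every power of $r/y$ that occurs there.

\emph{The mean.} Put $\chi_r(\gamma)=\chi_*((\gamma-x)/r-1)$ and decompose
\[
\chi=(\chi-\chi_{y_0})+\sum_r(\chi_r-\chi_{2r}).
\]
We may integrate term by term, since $\E\hat\nu_i$ has a finite second moment.

Multiplied by $p_i$, the first piece (at scale $y_0$) and each piece with $r<\Lambda$ is $C\varpi_i$ times an $r$-bump. By \eqref{eq:HS}, Lemma \ref{lem:box} and \eqref{eq:sum}, these pieces contribute $\lesssim\sum_r\mathfrak e_r\lesssim s_*$.

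For $r\ge\Lambda$, the function $p_i(\chi_r-\chi_{2r})$ is $C(r/\Lambda)^2\varpi_i$ times an $r$-bump. So the terms $\Delta_i-\Delta_i^0$ contribute
\[
\lesssim\sum_{r\ge\Lambda}\frac{r^2}{\Lambda^2}\cdot\frac{d^{3/2}}{r^3}\le\frac{2d^{3/2}}{\Lambda^3}\le2s_* .
\]
Taking second divided differences in \eqref{eq:HS} shows that the terms $\Delta_i^0$ add up to $\sum_jJ_{ij}f_i[\sigma_i,\sigma_i,\sigma_j]$. Here $f_i=p_i\chi_\Lambda$ and
\[
f_i[\sigma_i,\sigma_i,\sigma_j]=\int_0^1(1-t)f_i''\big(\sigma_i+t(\sigma_j-\sigma_i)\big)\,dt .
\]
Outside $[x+\Lambda,x+2\Lambda]$ we have $|f_i''|\le2/\Lambda^2$. Inside it, $|f_i''|\le C(1+|\sigma_i-x|/\Lambda)/\Lambda^2$. The set of $t$ for which the argument lies in this interval has measure at most $C/(1+|\sigma_i-x|/\Lambda)$. So every divided difference is $O(\Lambda^{-2})$, and these terms total at most $Cd/\Lambda^2\le Cs_*$.

\emph{The variance.} Write $\chi(\gamma)=\frac12+\frac1\pi\arctan((\gamma-x)/y_0)+f(\gamma)$. By Lemma \ref{lem:var} and \eqref{eq:sum}, the trace of the arctangent term has variance $\lesssim s_*$.

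The remainder satisfies $|f^{(n)}(\gamma)|\le C_ny_0(y_0+|\gamma-x|)^{-n-1}$. A smooth dyadic partition of unity writes it as $f=C\sum_r(y_0/r)f_r$, where each $f_r$ is an $r$-bump. By \eqref{eq:HS}, Lemma \ref{lem:box} and Minkowski's inequality, each $\tr f_r(\hat M)$ has standard deviation $\lesssim\sqrt{s_*}$. Summing over $r$ completes the proof.
\end{proof}

\appendix
\section{On the remainder and the moment assumption in Theorem \ref{thm:main}}\label{app}

\paragraph{The term $Td$.}
Let $k=d-1$ and $M=\sigma(I-e_de_d^*)$, so that $\cR=\Theta(d)$. As $\sigma\to\infty$, $\hat M_k-M_k$ tends to $W-W_{dd}e_de_d^*$. The mean squared error tends to $d(d-1)+\sum_{a<d}\E W_{aa}^2$. Changing the diagonal variance from $1$ to $2$ changes it by $d-1$.

\paragraph{The term $\sigma_k^2s_*$.}
Let $d=2$, $k=1$ and $M=\operatorname{diag}(\sigma+1,\sigma)$. As $\sigma\to\infty$, the mean squared error divided by $\sigma^2$ tends to $\E\|\hat P-P\|_F^2$. For uniform $\pm1$ entries this is at least $1-3/\sqrt{13}>0.16$. For entries equal to $0$ with probability $0.99$ and to $\pm10$ otherwise, it is at most $0.06$. The variances agree, but the errors differ by order $\sigma^2=\Theta(\cR)$.

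\paragraph{Fewer than four moments.}
Let $k=1$ and $M=3\sqrt d\,e_1e_1^*$, so that $\cE=O(d)$. Give $W$ uniform $\pm1$ diagonal entries, and symmetric off-diagonal entries of variance one with tails of order $t^{-q}$, where $2<q<4$. With probability bounded below, $\gamma_1\ge\max_{a<b}|W_{ab}|-1\ge cd^{2/q}$. For large $d$ the mean squared error is then at least $cd^{4/q}$, which is not $O(\cE)$. We leave open the case of exactly four moments, and the best exponent $c$ in Theorem \ref{thm:main}.

\end{document}
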